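\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Ren}{\mathsf D}
\newcommand{\KL}{\mathsf{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{Bayesian Stability Without Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moran, Schefler and Shafer proved that pure differentially private learnability, finite fractional clique dimension, and learnability with distribution-independent KL or R\'enyi stability are equivalent. We give a short, self-contained proof of their theorem. Each condition directly supplies a prior that is slightly correlated with every realizable population. We replace this prior by the sign of a Gaussian process with the same second moments. One orthogonal projection then shows that the new prior fits every realizable sample with inverse-polynomial probability. This step takes the place of the three boosting arguments behind the existing proof.
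\end{abstract}

\section{Introduction}

A randomized learning rule can be stable in several senses. Differential privacy \cite{DMNS06} compares its output distributions on neighboring samples. PAC-Bayesian analysis \cite{McA99} compares its output distribution with a \emph{prior} chosen before the sample is seen. Moran, Schefler and Shafer \cite{MSS23} call a rule \emph{distribution-independent (DI) stable} if a single prior stays close to its output for all populations. The main theorem of their paper says that, when closeness is measured by KL or R\'enyi divergence, these rules learn exactly the same classes as pure differentially private rules.

The difficulty in this theorem is quantitative. Its hypotheses are weak, such as a divergence of $o(m)$ on most samples of size $m$. Its conclusion asks for a divergence of $O(\log m)$ together with zero training error. A proof must therefore construct the following object.
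\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering\emph{A prior under which each realizable sample of size $m$ is labeled entirely correctly with probability at least $1/\mathrm{poly}(m)$.}}}
\end{center}
The existing constructions take majority votes and analyze them through an online learning game. We show that such a prior can be written down, and analyzed, in a single step.

\subsection{Our Contribution}

We give a new proof of the following result, including all of its quantitative conclusions.

\begin{theorem*}[Informal Version of Theorem~\ref{thm:main}; \cite{MSS23}]
For each $\alpha\in[1,\infty]$, a class is learnable with DI R\'enyi stability of order $\alpha$ if and only if it is learnable with pure differential privacy, if and only if its fractional clique dimension is finite. The stable learner can then be taken to interpolate and to have logarithmic divergence.
\end{theorem*}

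The proof rests on one estimate.

\begin{theorem*}[Informal Version of Theorem~\ref{thm:gauss}]
Suppose that a random hypothesis has expected absolute correlation at least $\rho$ with every realizable population. Then the sign of the Gaussian process with the same second moments fits any realizable sample of size $m$ with probability at least $\frac16 m^{-2/\rho^2}$.
\end{theorem*}

Table~\ref{tab:compare} compares the two proofs. Ours uses only basic probability, and no result of \cite{MSS23}, \cite{AMSY23} or \cite{BNS19} is assumed.

\begin{table}[ht]
\centering\small
\caption{The ingredients of the two proofs.}\label{tab:compare}
\medskip
\begin{tabular}{p{0.23\linewidth}p{0.43\linewidth}p{0.24\linewidth}}
\toprule
Step & Existing proof & This paper\\
\midrule
Using privacy & Representation dimension and its boosting theorem \cite{BNS19} & Group privacy\\
Using finite dimension & Majority votes and a regret bound \cite{AMSY23} & Convexity\\
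Using KL stability & Stability boosting, then resampling \cite{MSS23} & Convexity\\
Building the prior & Mixture of boosted priors over all sizes & Theorem~\ref{thm:gauss}\\
Accuracy of the learners & PAC-Bayes theorem; representation dimension & One exchange of expectations\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The argument also reproves the polynomial--exponential dichotomy for fractional clique numbers \cite{AMSY23} and the stability boosting theorem of \cite{MSS23} (Corollary~\ref{cor:boost}). It gives expected loss $O(\log m/m)$, where \cite{MSS23} states $O(\sqrt{\log m/m})$.
\end{remark}

\subsection{Related Works}

The closest works are \cite{MSS23} and the paper of Alon, Moran, Schefler and Yehudayoff \cite{AMSY23} on which it builds. The latter introduced the fractional clique dimension and proved that it characterizes pure private learning, by way of the representation dimension of Beimel, Nissim and Stemmer \cite{BNS19}. Together these papers form the only earlier proof of Theorem~\ref{thm:main} that we know of.

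We keep several of their elementary steps. Running a private learner on a fixed input to obtain a prior comes from \cite{BNS19}. Reading a deficit in the fractional clique number as an advantage over random guessing comes from \cite{AMSY23}. Learning by conditioning the prior on consistency is as in \cite{MSS23}. Our private learner is the exponential mechanism \cite{MT07,KLNRS11}, and our accuracy bound is the usual Occam calculation \cite{BEHW87,McA99}.

Theorem~\ref{thm:gauss} combines ideas from the theory of margins. A weakly correlated random hypothesis is known to give a large-margin embedding; see \cite{Fel08,KS11} and the account in \cite{DF19}. A link between pure privacy and margins also follows by passing through communication complexity \cite{FX15,LS09}. Herbrich and Graepel \cite{HG00} used the margin to bound the prior mass of the consistent classifiers, and Langford and Shawe-Taylor \cite{LST02} obtained dimension-free margin bounds from Gaussian priors. Taking the sign of a Gaussian process is random hyperplane rounding \cite{GW95}.

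In probability, the chance that a Gaussian field stays positive is commonly estimated through its capacity, the reciprocal of the least variance of a convex combination of its values \cite{BDZ95,FFM26}. Our estimate is an elementary instance of that method. Our contribution is the observation that it applies to the second moments of a prior, and that it then supplies all the amplification that Theorem~\ref{thm:main} needs.

\section{Technical Overview}

We now state the results formally and describe the argument. Definitions are collected in Section~\ref{sec:prelim}. The complete proof occupies Appendices~\ref{app:gauss} and~\ref{app:main}.

\subsection{Equivalences between DI Notions of Stability}

\begin{theorem}[DI Equivalences; \cite{MSS23}]\label{thm:main}
For every hypothesis class $\cH$, the following conditions are equivalent.
\begin{enumerate}
\item\label{it:dp} $\cH$ has a pure differentially private PAC learner.
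\item\label{it:fcd} The fractional clique dimension of $\cH$ is finite.
\item\label{it:stable} For every $\alpha\in[1,\infty]$, $\cH$ has a DI $\Ren_\alpha$-stable PAC learner.
\item\label{it:strong} For every $\alpha\in[1,\infty]$, $\cH$ has a DI $\Ren_\alpha$-stable PAC learner $A$, with prior $\cP^\star$, such that for every realizable $\cD$ and $S\sim\cD^m$:
\begin{enumerate}[label=(\roman*)]
\item $L_S(A(S))=0$ almost surely;
\item $\Ren_\alpha(A(S)\|\cP^\star)=O(\log m)$ almost surely;
\item $\E_S\,L_\cD(A(S))=O(\log m/m)$, and hence also $O(\sqrt{\log m/m})$.
\end{enumerate}
\end{enumerate}
The implied constants depend only on $\cH$. In Item~\ref{it:stable}, ``every $\alpha$'' may be replaced by ``some $\alpha$''. In Item~\ref{it:strong}, one learner and one prior serve all $\alpha$.
\end{theorem}

The cases $\alpha=1$ and $\alpha=\infty$ are KL stability and one-way pure perfect generalization.

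\subsubsection{Proof Idea for Theorem~\ref{thm:main}}

We use labels $\pm1$, and write
\[
c_\cD(h)=\E_{(x,y)\sim\cD}[y\,h(x)]=1-2L_\cD(h)
\]
for the correlation of a hypothesis with a population. The proof is organized around the following condition.

\begin{definition}\label{def:corr}
Let $\rho>0$. A prior $\cP$ is \emph{$\rho$-correlated} with $\cH$ if $\E_{h\sim\cP}|c_\cD(h)|\ge\rho$ for every finitely supported realizable population $\cD$.
\end{definition}

Each of Items~\ref{it:dp}--\ref{it:stable}, used at one fixed sample size, gives a correlated prior. Theorem~\ref{thm:gauss} below turns it into a prior $\cP^\star$ that fits realizable samples with inverse-polynomial probability, and this already gives Item~\ref{it:fcd}. To learn, we multiply the prior weight of a hypothesis by $\theta$ for each mistake it makes on the sample. The choice $\theta=2/3$ gives Item~\ref{it:dp}, and the choice $\theta=0$ gives Item~\ref{it:strong}.

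\subsection{The Gaussian Prior}

Given a prior $\cP$, let $(G(x))_{x\in\cX}$ be the centered Gaussian process with
\begin{equation}\label{eq:cov}
\E[G(x)G(x')]=\E_{h\sim\cP}[h(x)h(x')].
\end{equation}
Such a process exists because a second-moment kernel is positive semidefinite. Let $\cP^\star$ be the law of the hypothesis $x\mapsto\sign G(x)$, where $\sign 0=1$.

\begin{theorem}[Gaussian Prior]\label{thm:gauss}
If $\cP$ is $\rho$-correlated with $\cH$, then every realizable sample $S$ of size $m\geq1$ satisfies
\[
\Pr_{h\sim\cP^\star}[L_S(h)=0]\ \ge\ \frac1{q(m)},\qquad\text{where } q(m)=6\,m^{2/\rho^2}.
\]
\end{theorem}

Stability boosting, a tool in the original proof, now becomes a consequence.

\begin{corollary}[Stability Boosting; \cite{MSS23}]\label{cor:boost}
Suppose that a rule $A$, a prior $\cP$, and constants $k\in\mathbb N$, $\gamma>0$ and $b\geq0$ satisfy
\[
\E_{S\sim\cD^k}L_\cD(A(S))\le\tfrac12-\gamma
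\qquad\text{and}\qquad
\E_{S\sim\cD^k}\KL(A(S)\|\cP)\le b
\]
for all realizable $\cD$. Then Item~\ref{it:strong} of Theorem~\ref{thm:main} holds, with constants depending only on $\gamma$ and $b$.
\end{corollary}

Our constants here are exponential in $(b+1)/\gamma$, whereas the boosting algorithm of \cite{MSS23} has constants polynomial in $b$ and $1/\gamma$. This dependence plays no role in Theorem~\ref{thm:main}.

\subsubsection{Proof Idea for Theorem~\ref{thm:gauss}}

We want the $m$ Gaussians $y_iG(x_i)$ to be positive together. A convex combination of them corresponds to a realizable population, so its variance is at least $\rho^2$. The combination $W$ of least variance is a component shared by all of them: each is at least one full copy of $W$, plus noise independent of $W$. With probability at least $1/2$, no noise term falls below $-\sqrt{2\ln m}$. It then suffices that the single variable $W$ exceeds $\sqrt{2\ln m}$, which has inverse-polynomial probability.

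\section{Preliminaries}\label{sec:prelim}

The definitions are those of \cite{MSS23}, with labels renamed to $\pm1$. Logarithms are natural.

\subsection{Divergences}

If $\cQ$ has density $r$ with respect to $\cP$, the \emph{R\'enyi divergence} of order $\alpha\in(1,\infty)$ is $\Ren_\alpha(\cQ\|\cP)=\frac1{\alpha-1}\ln\E_\cQ[r^{\alpha-1}]$. At the endpoints,
\[
\Ren_1(\cQ\|\cP)=\KL(\cQ\|\cP)=\E_\cQ[\ln r],
\qquad
\Ren_\infty(\cQ\|\cP)=\ln\operatorname{ess\,sup} r.
\]
If there is no density, all of these are infinite. Jensen's inequality gives $\KL\le\Ren_\alpha\le\Ren_\infty$. For bounded $g$, it also gives the standard change-of-measure (Donsker--Varadhan) inequality
\begin{equation}\label{eq:dv}
\E_\cQ[g]-\KL(\cQ\|\cP)=\E_\cQ[\ln(e^g/r)]\le\ln\E_\cP[e^g].
\end{equation}

\subsection{Learning Theory}

Let $\cX$ be a nonempty set and $\cH\subseteq\{\pm1\}^\cX$ a nonempty class. A \emph{population} is a distribution $\cD$ on $\cX\times\{\pm1\}$, and a \emph{prior} is a distribution on $\{\pm1\}^\cX$. The \emph{population loss} is $L_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. For a sample $S=((x_i,y_i))_{i\le m}$, let $M_S(h)$ be the number of indices with $h(x_i)\neq y_i$, and let $L_S(h)=M_S(h)/m$. The loss of a distribution over hypotheses is its expected loss.

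A sample is \emph{realizable} if $L_S(h)=0$ for some $h\in\cH$. A population is \emph{realizable} if $\inf_{h\in\cH}L_\cD(h)=0$. In that case $S\sim\cD^m$ is almost surely realizable, since a given $h\in\cH$ errs on $S$ with probability at most $mL_\cD(h)$.

A \emph{learning rule} $A$ assigns to each sample $S$ a distribution $A(S)$ on $\{\pm1\}^\cX$. It is a \emph{PAC learner} for $\cH$ if there is $\varepsilon(m)\to0$ such that $\E_{S\sim\cD^m}L_\cD(A(S))\le\varepsilon(m)$ for all $m$ and all realizable $\cD$. Measurability on uncountable domains is discussed in Appendix~\ref{app:meas}.

\subsection{Definitions of Stability}

\begin{definition}[Pure Differential Privacy]
A rule $A$ is \emph{pure differentially private} if $A(S)(\mathcal O)\le e\cdot A(S')(\mathcal O)$ for every event $\mathcal O$ and all samples $S,S'$ of equal size that differ in one example. That is, its privacy parameter is at most $1$.
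\end{definition}

\begin{definition}[DI Stability]
A rule $A$ is \emph{DI $\Ren_\alpha$-stable} if there are a prior $\cP$ and functions $f(m)=o(m)$ and $\beta(m)=o(1)$ such that, for all populations $\cD$ and all $m$,
\[
\Pr_{S\sim\cD^m}\big[\Ren_\alpha(A(S)\|\cP)\le f(m)\big]\ge1-\beta(m).
\]
\end{definition}

\subsection{Fractional Clique Dimension}

As in \cite{MSS23}, we work with the \emph{fractional clique number} $\omega_m^\star$ in the form
\begin{equation}\label{eq:omega}
\frac1{\omega^\star_m}=\sup_\cP\ \inf_S\ \Pr_{h\sim\cP}[L_S(h)=0],
\end{equation}
where $\cP$ ranges over priors\footnote{Priors need not be supported on $\cH$. This is the convention of \cite{AMSY23} and of the proofs in \cite{MSS23}.} and $S$ over realizable samples of size $m$. Appendix~\ref{app:graph} recalls why this agrees with the graph-theoretic definition. Uniformly random labels show that $\omega_m^\star\le2^m$. The \emph{fractional clique dimension} is $\sup\{m:\omega_m^\star\geq2^m\}$. It is finite exactly when $\omega^\star_m<2^m$ for all large $m$.

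\begin{thebibliography}{KLNRS11}\small

\bibitem[AMSY23]{AMSY23}
N.~Alon, S.~Moran, H.~Schefler, and A.~Yehudayoff. A unified characterization of private learnability via graph theory. arXiv:2304.03996, 2023.

\bibitem[BDZ95]{BDZ95}
E.~Bolthausen, J.-D.~Deuschel, and O.~Zeitouni. Entropic repulsion of the lattice free field. \emph{Communications in Mathematical Physics}, 170, 1995.

\bibitem[BEHW87]{BEHW87}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Occam's razor. \emph{Information Processing Letters}, 24, 1987.

\bibitem[BNS19]{BNS19}
A.~Beimel, K.~Nissim, and U.~Stemmer. Characterizing the sample complexity of pure private learners. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[DF19]{DF19}
A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. \emph{NeurIPS}, 2019. arXiv:1809.09165.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

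\bibitem[Fel08]{Fel08}
V.~Feldman. Evolvability from learning algorithms. \emph{STOC}, 2008.

\bibitem[FFM26]{FFM26}
N.~Feldheim, O.~Feldheim, and S.~Muirhead. Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin. arXiv:2605.20587, 2026.

\bibitem[FX15]{FX15}
V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM Journal on Computing}, 44, 2015.

\bibitem[GW95]{GW95}
M.~Goemans and D.~Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM}, 42, 1995.

\bibitem[HG00]{HG00}
R.~Herbrich and T.~Graepel. A PAC-Bayesian margin bound for linear classifiers: Why SVMs work. \emph{NIPS}, 2000.

\bibitem[KLNRS11]{KLNRS11}
S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40, 2011.

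\bibitem[KS11]{KS11}
M.~Kallweit and H.~U.~Simon. A close look to margin complexity and related parameters. \emph{COLT}, 2011.

\bibitem[LS09]{LS09}
N.~Linial and A.~Shraibman. Learning complexity vs communication complexity. \emph{Combinatorics, Probability and Computing}, 18, 2009.

\bibitem[LST02]{LST02}
J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. \emph{NIPS}, 2002.

\bibitem[McA99]{McA99}
D.~McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 37, 1999.

\bibitem[MSS23]{MSS23}
S.~Moran, H.~Schefler, and J.~Shafer. The Bayesian stability zoo. \emph{NeurIPS}, 2023. arXiv:2310.18428.

\bibitem[MT07]{MT07}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:gauss} (Gaussian Prior)}\label{app:gauss}

\subsection{Gaussian Preliminaries}

For a standard normal $N$ and $u\ge0$,
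\begin{equation}\label{eq:tail}
\tfrac13e^{-u^2}\le\Pr[N>u]\le\tfrac12e^{-u^2/2}.
\end{equation}
To see this, write $\Pr[N>u]=(2\pi)^{-1/2}\int_0^\infty e^{-(u+v)^2/2}\,dv$ and use $u^2+v^2\le(u+v)^2\le2u^2+2v^2$.

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $S=((x_i,y_i))_{i\le m}$ be realizable and put $Z_i=y_iG(x_i)$. These variables are jointly Gaussian, with mean $0$ and variance $1$. The hypothesis $\sign G$ fits $S$ whenever they are all positive.

For a probability vector $w$, the population $\cD_w=\sum_iw_i\delta_{(x_i,y_i)}$ is realizable. By \eqref{eq:cov} and Definition~\ref{def:corr},
\[
\Var\Big(\sum_iw_iZ_i\Big)=\E_{h\sim\cP}\big[c_{\cD_w}(h)^2\big]\ge\rho^2.
\]
Let $W$ be a convex combination of $Z_1,\dots,Z_m$ of least variance. For each $i$, the derivative of $\Var(W+s(Z_i-W))$ at $s=0$ is nonnegative, which means that $\Cov(Z_i,W)\ge\Var W$. Projecting onto $W$ therefore gives
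\[
Z_i=a_iW+R_i,\qquad a_i\ge1,\qquad \Cov(R_i,W)=0,\qquad \Var R_i\le1.
\]
All these variables are centered and jointly Gaussian, so the vector $(R_1,\dots,R_m)$ is independent of $W$.

Let $t=\sqrt{2\ln m}$. If $W>t$ and every $R_i\ge-t$, then every $Z_i>0$. By independence, a union bound and \eqref{eq:tail}, this happens with probability at least
\[
\Pr[N>t/\rho]\cdot\big(1-m\Pr[N>t]\big)
\ \ge\ \tfrac13e^{-t^2/\rho^2}\cdot\tfrac12
\ =\ \tfrac16\,m^{-2/\rho^2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (DI Equivalences)}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~\ref{it:strong} contains Item~\ref{it:stable}. The two lemmas below give the rest:
\[
\text{Item \ref{it:dp}, \ref{it:fcd} or \ref{it:stable}}
\ \overset{\text{Lemma \ref{lem:in}}}{\Longrightarrow}\
\text{a correlated prior exists}
\ \overset{\text{Lemma \ref{lem:out}}}{\Longrightarrow}\
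\text{Items \ref{it:dp}, \ref{it:fcd} and \ref{it:strong}}.\qedhere
\]
\end{proof}

\subsection{Privacy, Finite Dimension or Stability \texorpdfstring{$\implies$}{Implies} Correlated Prior}

\begin{lemma}\label{lem:in}
Suppose that Item~\ref{it:dp} holds, or Item~\ref{it:fcd} holds, or Item~\ref{it:stable} holds for some $\alpha\in[1,\infty]$. Then some prior is $\rho$-correlated with $\cH$ for some $\rho>0$.
\end{lemma}

\begin{proof}
Let $\cD$ be any finitely supported realizable population, and write $c=c_\cD$. In each case, the prior and the constants will be chosen independently of $\cD$. We use twice that a nonnegative, increasing, convex function $F$ on $[-1,1]$ satisfies
\begin{equation}\label{eq:chord}
F(u)\le F(|u|)\le F(0)+F(1)\,|u|.
\end{equation}

\emph{From Item~\ref{it:dp}.} Let $A$ be the private learner, and choose $k$ with $\varepsilon(k)\le1/4$. Fix any sample $S_0$ of size $k$ and let $\cP=A(S_0)$. Changing one example at a time shows that $A(S)\le e^k\cP$, as measures, for every $S$ of size $k$. Hence
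\[
\tfrac12\le\E_{S\sim\cD^k}\,\E_{A(S)}[c]\le e^k\,\E_\cP|c|,
\]
and we can take $\rho=e^{-k}/2$.

\emph{From Item~\ref{it:fcd}.} Choose $k$ with $\omega_k^\star<2^k$. By \eqref{eq:omega}, there are $\rho>0$ and a prior $\cP$ that fits each realizable sample of size $k$ with probability at least $2^{-k}+\rho$. Averaging over $S\sim\cD^k$ and applying \eqref{eq:chord} gives
\[
2^{-k}+\rho\le\E_\cP\Big[\Big(\frac{1+c}2\Big)^k\Big]\le2^{-k}+\E_\cP|c|.
\]

\emph{From Item~\ref{it:stable}.} Let $A$ be the stable learner and $\cP$ its prior. Choose $k$ with $\varepsilon(k)\le1/8$ and $\beta(k)\le1/4$. For $S\sim\cD^k$, Markov's inequality gives $L_\cD(A(S))\le1/4$ with probability at least $1/2$. Since $\KL\le\Ren_\alpha$, we also have $\KL(A(S)\|\cP)\le f(k)$ with probability at least $3/4$. So some $\cQ=A(S)$ satisfies both $\E_\cQ[c]\ge1/2$ and $\KL(\cQ\|\cP)\le f(k)$. With $\lambda=2(f(k)+1)$, inequalities \eqref{eq:dv} and \eqref{eq:chord} give
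\begin{equation}\label{eq:kl}
1\le\lambda\,\E_\cQ[c]-\KL(\cQ\|\cP)\le\ln\E_\cP[e^{\lambda c}]\le\ln\big(1+e^\lambda\,\E_\cP|c|\big)\le e^\lambda\,\E_\cP|c|,
\end{equation}
and we can take $\rho=e^{-\lambda}$.
\end{proof}

\subsection{Correlated Prior \texorpdfstring{$\implies$}{Implies} Privacy, Finite Dimension and Stability}

\begin{lemma}\label{lem:out}
If some prior is $\rho$-correlated with $\cH$, then Items~\ref{it:dp}, \ref{it:fcd} and~\ref{it:strong} hold. The learner and prior in Item~\ref{it:strong} do not depend on $\alpha$, and the constants depend only on $\rho$.
\end{lemma}

\begin{proof}
Take $\cP^\star$ and $q$ from Theorem~\ref{thm:gauss}. By \eqref{eq:omega} we have $\omega_m^\star\le q(m)$, which is less than $2^m$ for all large $m$. This is Item~\ref{it:fcd}.

For $\theta\in[0,1)$ and a sample $S$ of size $m$, define $A_\theta(S)$ by its density with respect to $\cP^\star$:
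\[
h\mapsto\frac{\theta^{M_S(h)}}{z_S},\qquad\text{where } z_S=\E_{h\sim\cP^\star}\big[\theta^{M_S(h)}\big]\text{ and }0^0=1.
\]
There is one exception: if $\theta=0$ and $z_S<1/q(m)$, we set $A_0(S)=\cP^\star$. By Theorem~\ref{thm:gauss}, a realizable $S$ has $z_S\ge1/q(m)$ for every $\theta$, so it is never exceptional.

\emph{Accuracy.} Let $\cD$ be realizable, and draw $S\sim\cD^m$ and $h\sim A_\theta(S)$. Almost surely the density is at most $q(m)\,\theta^{M_S(h)}$. Exchanging the two expectations gives, for $u\geq0$,
\[
\Pr[L_\cD(h)>u]
\le q(m)\,\E_{h\sim\cP^\star}\Big[\mathbf 1[L_\cD(h)>u]\,\big(1-(1-\theta)L_\cD(h)\big)^m\Big]
\le q(m)\,e^{-(1-\theta)mu}.
\]
Integrating the minimum of this bound and $1$ over $u\ge0$ yields
\begin{equation}\label{eq:loss}
\E_S\,L_\cD(A_\theta(S))\le\frac{1+\ln q(m)}{(1-\theta)\,m}.
\end{equation}
So every $A_\theta$ is a PAC learner for $\cH$.

\emph{Item~\ref{it:dp}.} Take $\theta=2/3$. Replacing one example of an arbitrary sample changes each of $\theta^{M_S(h)}$ and $z_S$ by a factor of at most $3/2$. The density thus changes by a factor of at most $9/4<e$, and $A_{2/3}$ is pure differentially private.

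\emph{Item~\ref{it:strong}.} Take $\theta=0$. On a realizable sample, $A_0(S)$ is $\cP^\star$ conditioned on making no mistake, which gives (i). On every sample, realizable or not, its density is at most $q(m)$. Hence, for all $\alpha\in[1,\infty]$,
\[
\Ren_\alpha(A_0(S)\|\cP^\star)\le\ln q(m)=\ln6+2\rho^{-2}\ln m.
\]
This gives (ii), as well as DI $\Ren_\alpha$-stability with $\beta\equiv0$. Finally, (iii) is \eqref{eq:loss}.
\end{proof}

\subsection{Stability Boosting}

\begin{proof}[Proof of Corollary~\ref{cor:boost}]
Put $\lambda=(b+1)/(2\gamma)$, and let $\cD$ be finitely supported and realizable. For $S\sim\cD^k$, the quantity $\lambda\,\E_{A(S)}[c_\cD]-\KL(A(S)\|\cP)$ has mean at least $2\gamma\lambda-b=1$. So \eqref{eq:kl} holds for some $\cQ=A(S)$. Thus $\cP$ is $e^{-\lambda}$-correlated with $\cH$, and Lemma~\ref{lem:out} applies.
\end{proof}

\section{Remarks on the Definitions}

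This appendix checks two matters of convention.

\subsection{The Graph-Theoretic Definition}\label{app:graph}

In \cite{AMSY23}, the realizable samples of size $m$ are the vertices of a graph, and two samples are adjacent if they give some point opposite labels. A fractional clique is a nonnegative weighting $\mu$ of the vertices in which every independent set has weight at most $1$. The fractional clique number $\omega$ is the supremum of the total weight. The identity $\omega=\omega_m^\star$ is due to \cite{AMSY23}, and we include a proof for completeness.

The samples that a fixed hypothesis fits form an independent set. So $\sum_S\mu(S)\Pr_{h\sim\cP}[L_S(h)=0]\le1$ for every $\mu$ and $\cP$, which gives $\omega\le\omega^\star_m$.

Conversely, let $Y\subseteq\cX$ be finite and nonempty. The samples with all points in $Y$ induce a finite graph of fractional clique number at most $\omega$, and each of its independent sets is fitted by a single hypothesis. Finite LP duality gives a prior $\cP_Y$ that fits each of these samples with probability at least $1/\omega$. By compactness, the $\cP_Y$-probabilities of all cylinder sets converge along a subnet as $Y$ increases to $\cX$. Kolmogorov's extension theorem turns the limits into a prior that witnesses $\omega_m^\star\le\omega$.

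\subsection{Measurability}\label{app:meas}

The domain is assumed countable in \cite{AMSY23}, and measurability is left implicit in \cite{MSS23}. Give $\{\pm1\}^\cX$ the product $\sigma$-algebra. Theorem~\ref{thm:gauss} and Lemma~\ref{lem:in} involve finitely many points at a time, so they are valid on any set $\cX$. Lemma~\ref{lem:out} needs no further assumption when populations are countably supported, and in particular when $\cX$ is countable.

For general populations on a measurable space $\cX$, a convention is needed for expected losses to be defined at all. The usual one is that every distribution over hypotheses, including those in \eqref{eq:omega}, is given by a jointly measurable function $h_\xi(x)$ of a random seed $\xi$ and a point $x$. We check that $\cP^\star$ has this form whenever $\cP$ does.

A jointly measurable function is measurable with respect to the $\sigma$-algebra generated by countably many rectangles. So the functions $\xi\mapsto h_\xi(x)$, for $x\in\cX$, all lie in one separable subspace of $L^2$. Let $(e_j)$ be an orthonormal basis of this subspace, let $(N_j)$ be independent standard normals, and set
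\[
G(x)=\sum_jN_j\,\E_\xi[h_\xi(x)e_j(\xi)],
\]
with value $0$ where the series diverges. This process is jointly measurable. For each $x$ the series converges almost surely and in $L^2$, and Parseval's identity gives \eqref{eq:cov}. The rules $A_\theta$ only reweight its seed, so they have the required form too, and Tonelli's theorem justifies the exchange of expectations in Lemma~\ref{lem:out}.

\end{document}
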